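# A nearly sharp threshold for the order of cluster dynamics in low-noise community detection on a randomly oriented triangular grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order cluster dynamics freeze triangles or larger plaquettes instead of single edges, in the hope of sampling frustrated Gibbs distributions quickly. We ask how large these bonds have to be. Our setting is the two-community block model on $n$ vertices of the triangular grid, at any sufficiently small fixed positive noise level.

We consider all dynamics in which each edge shares its weight among bonds in non-negative parts, and the bonds freeze independently subject to cluster balance. For all but a vanishing fraction of the orientations of the grid in its square window, the following holds with high probability. Every such dynamics with bonds of diameter at most $c\log n/(\log\log n)^4$ needs $\exp(cn^{1/50})$ steps to mix from the worst initial configuration. This includes the Swendsen–Wang dynamics, its triangle version, and plaquettes of any fixed size.

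Conversely, we construct a sampler with bonds of diameter $O(\log n)$ which, with high probability, mixes from every initial configuration in $O(\log^3 n)$ steps.

KEYWORDS: Markov Chain Monte Carlo, Swendsen–Wang dynamics, higher-order bonds, frustration, mixing time, domain-wall pinning.

## 1 Introduction

Bayesian community detection on a signed graph amounts to sampling an Ising model. When no edge contradicts the communities, the Swendsen–Wang dynamics [23] does this in polynomial time on every graph [13]. Noise creates frustration, and the guarantee is lost. A long-standing proposal is to absorb the frustration into larger *bonds* [8, 16]. The paper [1] brings this idea to community detection with triangular bonds, and identifies efficient Gibbs sampling as the main task. It leaves open whether triangles, or bonds of any other size, achieve it.

**Problem setting.** We study the triangular-grid block model of [1, §4.2] in a square window of side $L$. Each edge reports whether its endpoints belong to the same community, and is correct with probability $p$. We fix $p<1$ close to $1$. The *order* of a cluster dynamics is the largest diameter of its bonds. Mixing is measured from the worst initial configuration, and time is counted in steps.

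**Contributions.**

(i) **Obstruction.** For all but a fraction $L^{-1/12}$ of the orientations of the grid, with high probability, every cluster dynamics (Def. 2.1) of order at most $\log L/(\log\log L)^4$ needs $\exp(L^{1/25})$ steps to mix (Theorem 4.1). The bonds and freezing rules may be tailored to the whole observed graph, and may change at each step. A single set of configurations traps all of them.

(ii) **Sampler.** For every orientation, we construct a sampler of order $O(\log L)$ that mixes in $O(\log^3L)$ steps with high probability (§3, Theorem 4.2).

(iii) **Mechanism.** The proof of (i) shows two effects of the noise. It creates a polynomially deep free-energy well for an interface between the two labelings. It also creates stretches of that interface on which every edge is satisfied, and there small bonds freeze the two sides together.

**Paper organization.** §2 defines the model and the dynamics and reviews earlier work. §3 describes the sampler, and §4 states the results. §5 discusses their scope. All proofs are in the Appendix, §6.

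## 2 Preliminaries

### 2.1 Model definition

Rotate the triangular lattice with unit edges by an angle $\theta$. Let $G=(V,E)$ be the union of its triangles contained in $Q=[-L/2,L/2]^2$. For large $L$ this graph is connected, and $n=|V|$ is of order $L^2$.

The Ground-Truth $\sigma^\star$ is uniform on $\{-1,+1\}^V$. For $e=\{i,j\}$ we observe
$$W_e=\beta J_e\,\sigma^\star_i\sigma^\star_j,\qquad \beta=\log\frac p{1-p},$$
where the $J_e$ are independent signs, equal to $+1$ with probability $p$. A configuration $\sigma$ leaves $e$ *unsatisfied* if $W_e\sigma_i\sigma_j<0$. The energy $U(\sigma)$ is $\beta$ times the number of unsatisfied edges. The Gibbs distribution $\mu\propto e^{-U}$ is the posterior law of $\sigma^\star$. This is the grid case of the model of Sankararaman & Baccelli [20], known in physics as the $\pm J$ Ising model on the Nishimori line.

The letters $C,c$ denote positive absolute constants. We first fix a small absolute constant $\delta>0$, then take $\beta$ large, and finally let $L\to\infty$. Constants in $O(\cdot)$ may depend on $p$. All estimates are uniform in $\theta$.

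### 2.2 Cluster dynamics of order $k$

For $D\subseteq V$, let $\sigma^D$ be $\sigma$ flipped on $D$, and let $\partial D$ be the set of edges with exactly one endpoint in $D$. We use the formalism of Edwards & Sokal [11], as in [1, §3.1 and §6.3].

**Definition 2.1** (Cluster step). *A cluster step of order $k\ge1$ consists of the following data.*

- *A finite family of bonds $b\subseteq E$, each of Euclidean diameter at most $k$.*
- *An energy transfer: weights $w_{e,b}\ge0$ with $\sum_{b\ni e}w_{e,b}=\beta$ for every $e$. We write $U_b(\sigma)$ for the sum of $w_{e,b}$ over the unsatisfied edges of $b$.*
- *Freezing laws $\mathbb P_b^\sigma$ on the subsets of $b$, which satisfy the cluster-balance equation*
$$e^{-U_b(\sigma)}\,\mathbb P_b^\sigma[\omega]=e^{-U_b(\sigma^D)}\,\mathbb P_b^{\sigma^D}[\omega]\qquad\text{whenever }\omega\cap\partial D=\emptyset. \tag{2.1}$$

*From $\sigma$, draw the sets $\omega_b\sim\mathbb P_b^\sigma$ independently and freeze $\kappa=\bigcup_b\omega_b$. Then choose $D$ uniformly subject to $\partial D\cap\kappa=\emptyset$, and move to $\sigma^D$.*

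Thus each frozen cluster is flipped with probability $1/2$. By (2.1), the step is reversible with respect to $\mu$. The edge dynamics of [23] and the triangle dynamics of [1, §4.2] have order $1$.

Summing (2.1) over $\omega$ gives, for every $D$ and every subfamily $\mathcal B$ of bonds,
$$\mathbb P^\sigma\big[\omega_b\cap\partial D=\emptyset\text{ for all }b\in\mathcal B\big]\le\exp\Big(-\sum_{b\in\mathcal B}\big(U_b(\sigma^D)-U_b(\sigma)\big)\Big). \tag{2.2}$$

A *sampler of order $k$* is a sequence of cluster steps of order $k$. The sequence may depend on $W$ and on external randomness, but not on the configurations visited. We write $d(t)$ for the total variation distance to $\mu$ after $t$ steps, maximized over the initial configuration.

### 2.3 Contours

We call the triangles of the lattice *sites*, and place each at its center. The sites form the dual hexagonal lattice, whose edges have length $1/\sqrt3<0.58$. We identify each edge with its dual. From now on, paths and connectivity refer to the dual lattice, paths are self-avoiding, and $|X|$ is the number of edges of $X$.

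The triangles of $G$ are the *inner* sites. Any other site that has an edge in $E$ is a *leaf*. Since $Q$ is convex, a leaf has exactly one edge in $E$, and it lies within distance $1$ of the boundary of $Q$. A *contour* is a cycle in $E$ or a path in $E$ between two leaves. The sets $\partial D$ are exactly the site-disjoint unions of contours.

Fix a reference configuration $\xi$, and put $J_e=\operatorname{sign}(W_e)\xi_i\xi_j$. For $\xi=\sigma^\star$ this is the noise of §2.1. The *contours of $\sigma$* are the components of $A(\sigma)=\partial\{\sigma\ne\xi\}$. With $J(X)=\sum_{e\in X}J_e$, we have
$$U(\sigma)=U(\xi)+\beta J(A(\sigma)).$$

A *system* $\mathcal C$ is a finite family of paths and cycles. Let $\mu_{\mathcal C}$ be the law on its site-disjoint subfamilies $A$ that is proportional to $e^{-\beta J(A)}$, and let $Z(\mathcal C)$ be the normalizing constant. Under $\mu$, the contours have law $\mu_{\mathcal C_G}$, where $\mathcal C_G$ is the system of all contours.

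**Definition 2.2** (Good signs, clean sites). *Let $J$ assign a sign to every edge of the infinite lattice, and let $N(X)$ be the number of negative edges of $X$. We call $J$ good if*
$$N(X)\le\delta|X|+\log L$$
*for every finite connected $X$ that meets the disc of radius $10L$ about the origin. A site is clean if $N(X)\le|X|/10$ for every finite connected $X$ containing it.*

### 2.4 Frustration and pinning

Kandel, Ben-Av & Domany [16] introduced plaquette bonds. Cataudella et al. [8] proposed to improve the clusters systematically by enlarging the plaquettes. Limitations of such schemes have been observed numerically [9] and analyzed on Bethe lattices [2]. These works do not prove mixing bounds.

Gillman & Randall [12] proved slow mixing of the Glauber dynamics for specially placed frustrations. For random couplings, Huse & Henley [15] predicted that interfaces are pinned by barriers growing as a power of their length. Wouts [25] used rare regions to bound the relaxation of dilute ferromagnets from below by a power law. We know of no earlier superpolynomial lower bound, even for the edge-based Swendsen–Wang dynamics, for a zero-field lattice Ising model with bounded i.i.d. couplings.

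Our proofs borrow several ideas. From first-passage percolation come the skeleton argument of Kesten [17], the use of curvature by Newman & Piza [19], the comparison of thin cylinders by Damron, Houdré & Özdemir [10], and local modifications along a path, as in van den Berg & Kesten [5]. The fluctuation bound is in the spirit of Wehr & Aizenman [24]. Swapping components between two independent samples is the device of van den Berg [4] and Houdayer [14].

## 3 Proposed method

The sampler first erases all long contours and then equilibrates the short ones.

### 3.1 Reference configuration and energy transfer

Let $\xi$ be the first configuration, in a fixed order, whose signs $J$ are good when extended by $+1$ outside $E$. This choice depends only on $W$.

Any partition of the inner sites into *cells* defines bonds. The bond of a cell consists of the edges of its triangles, and each edge divides its weight equally among its inner sites.

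### 3.2 The erasing step

An *island* is a connected component of the unclean inner sites. The cells of this step are the islands and the individual clean inner sites. A contour is *internal* if it has no clean inner site.

An *arc* of a cell $I$ is a path $v_1,\dots,v_j$ in $I$, together with two distinct edges $v_0v_1$ and $v_jv_{j+1}$ leaving $I$. We require that at least one of $v_0,\dots,v_{j+1}$ is a clean inner site. If $b$ is the bond of $I$, the arc $a$ has size and activity
$$\|a\|=j,\qquad \lambda(a)=\exp\Big(-\sum_{e\in a}w_{e,b}J_e\Big).$$
Two arcs are *compatible* if they share no site of $I$. For a compatible family $\Lambda$, put $\lambda(\Lambda)=\prod_{a\in\Lambda}\lambda(a)$.

The set $A(\sigma)\cap b$ consists of internal contours and a compatible family $\Lambda_0$ of arcs. Consider only the arcs that avoid these internal contours, and define
$$\psi(\Lambda)=\sum_{\Lambda'\supseteq\Lambda\text{ compatible}}(-1)^{\#(\Lambda'\setminus\Lambda)}\lambda(\Lambda').$$
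This is Shearer's measure [21, 22]. The freezing rule is to choose $\Lambda\supseteq\Lambda_0$ with probability $\psi(\Lambda)/\lambda(\Lambda_0)$, and to freeze every edge of $b$ outside $\Lambda$.

### 3.3 The block step

The cells are now given by a square grid of mesh $\rho=C_1\log L$, where $C_1$ is a large absolute constant. A contour is *interior* to a cell if all its inner sites lie in that cell.

Let $A$ be the family of contours of $\sigma$ interior to a given cell. Let $\mathcal C$ be the system of all contours that are interior to this cell and avoid the remaining contours of $\sigma$. The freezing rule is to draw $A'\sim\mu_{\mathcal C}$, and to freeze every edge of the bond outside the symmetric difference of the edge sets $A$ and $A'$.

### 3.4 The complete algorithm

1. Perform $\lceil10\log L\rceil$ erasing steps.
2. Perform $\lceil10\log L\rceil$ rounds. In each round, shift the square grid uniformly at random and perform $\lceil C_p\log^2L\rceil$ block steps with that grid. Here $C_p$ is a large constant depending on $p$.

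**Proposition 3.1.** *If $p$ is close enough to $1$, then $\xi$ exists with probability at least $1-L^{-10}$. When it exists, the erasing step and the block step are cluster steps of order at most $C\log L$.*

*Proof.* See the Appendix, §6.7. ∎

## 4 Results

There is an absolute constant $p_0<1$ such that the following statements hold for every fixed $p\in[p_0,1)$.

### 4.1 Small bonds mix slowly

**Theorem 4.1** (A common bottleneck). *There are sets $\Theta_L\subseteq[0,2\pi)$ of relative measure at least $1-L^{-1/12}$ with the following property. For $\theta\in\Theta_L$, with probability $1-o(1)$, there is a set $S$ of configurations such that:*

- *$S$ is invariant under the global flip, and $0<\mu(S)\le e^{-L}$;*
- *the transition matrix $T$ of every cluster step of order $k\le\log L/(\log\log L)^4$ satisfies*
$$\sum_{\sigma\in S}\mu(\sigma)\,T[\sigma,S^c]\le\exp(-2L^{1/25})\,\mu(S).$$

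*On this event, every sampler of such an order has $d(t)=1-o(1)$ for all $t\le\exp(L^{1/25})$.*

*Proof.* See the Appendix, §6.1–§6.6. ∎

The configurations in $S$ have a contour, relative to the Ground-Truth, that crosses the window inside a thin band near its center.

### 4.2 Logarithmic bonds mix quickly

**Theorem 4.2.** *For every $\theta$ and all large $L$, with probability at least $1-L^{-10}$, the sampler of §3 has order at most $C\log L$ and satisfies $d(t)\le1/L$ at its final time $t=O(\log^3L)$.*

*Proof.* See the Appendix, §6.8. ∎

For a uniformly random orientation, the smallest order that allows mixing in polynomially many steps is therefore $(\log n)^{1+o(1)}$ with high probability.

## 5 Conclusion and discussion

Removing frustration inside plaquettes of a fixed size can improve percolation bounds, as [1] shows. In the setting of Theorem 4.1, it cannot give polynomial mixing, however small the noise. Bonds of logarithmic diameter can, because they are large enough to contain each island.

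The obstruction concerns the dynamics and not the complexity of the problem, since planar Ising partition functions can be computed in polynomial time [3]. It does not cover chains that carry several replicas or temperatures. Theorem 4.2 counts steps, and makes no claim about the cost of finding $\xi$ or of performing one step.

**Future directions.**

- *Random initialization.* We prove that traps exist. We do not prove that a chain started from a uniform configuration falls into one.
- *Other geometries.* The orientation is used only to obtain the curvature inequality (6.7). A prescribed orientation, the Poisson model of [20], and noise close to the recovery threshold are not covered here.

## 6 Appendix

### 6.1 Peierls estimates

At most $C^{j+q}$ sets of $j$ edges have the property that each component contains one of $q$ given sites. Since $1-p\le e^{-\beta}$, independent noise on the whole lattice satisfies
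$$\mathbb P[J\text{ is not good}]\le CL^2\sum_{j\ge1}(2C)^je^{-\beta(\delta j+\log L)}\le L^{-10}. \tag{6.1}$$

All sets below lie in the disc of radius $10L$. For good $J$, the paths and cycles with $j$ edges that start from a given site satisfy
$$\sum_\gamma e^{-\beta J(\gamma)}\le L^{2\beta}e^{-0.99\beta j}. \tag{6.2}$$

For every $J$ and every system, deleting a subfamily $A_0$ shows that
$$\mu_{\mathcal C}[A\supseteq A_0]\le e^{-\beta J(A_0)}. \tag{6.3}$$
Let $A,A'$ be independent samples from two systems. Each edge of $A\cup A'$ belongs to $A$, to $A'$, or to both. Hence, for a fixed edge set $X$,
$$\mathbb P[X\text{ is a union of components of }A\cup A']\le3^{|X|}e^{-\beta(|X|-4N(X))}. \tag{6.4}$$

For a set $Y$ of sites, let $\mathcal C\setminus Y$ consist of the members of $\mathcal C$ that avoid $Y$, and put $\varphi_{\mathcal C}(Y)=Z(\mathcal C\setminus Y)/Z(\mathcal C)$. Let $R=\log^2L$, and let $\mathcal C_Y$ be the system of all cycles lying within distance $R$ of $Y$. Define
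$$\varphi(Y)=\varphi_{\mathcal C_Y}(Y),\qquad u(\gamma)=e^{-\beta J(\gamma)}\varphi(\gamma).$$
The weight $u(\gamma)$ is a local version of the probability that $\gamma$ is a contour, which equals
$$\Phi(\gamma)=e^{-\beta J(\gamma)}\varphi_{\mathcal C_G}(\gamma).$$
For a family of paths, $u$ and $\Phi$ denote the sums over the family.

**Lemma 6.1** (Locality). *Let $J$ be good.*

*(a) If the members of $\mathcal C$ lying within distance $R$ of $Y$ are exactly those of $\mathcal C_Y$, then $\frac12\le\varphi_{\mathcal C}(Y)/\varphi(Y)\le2$.*

*(b) If $Y\subseteq Y'$, then $\varphi(Y')\le2\varphi(Y)$. If $\operatorname{dist}(Y,Y')>3R$, then $\varphi(Y\cup Y')=\varphi(Y)\varphi(Y')$.*

*(c) For every path $\pi$, we have $\varphi(Y\cup\pi)\ge L^{-3\beta}e^{-0.01\beta|\pi|}\varphi(Y)$. The same holds for every $\varphi_{\mathcal C}$.*

*Proof.* (a) Expand $Z(\mathcal C\setminus Y)Z(\mathcal C_Y)$ and $Z(\mathcal C)Z(\mathcal C_Y\setminus Y)$ as sums over pairs $(A,A')$. By (6.4), a fraction $1-o(1)$ of each sum comes from pairs in which every component of $A\cup A'$ has fewer than $R$ edges. Exchanging $A$ and $A'$ on the components that meet $Y$ is a weight-preserving bijection between these two sets of pairs.

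(b) The first claim follows from (a) with $\mathcal C=\mathcal C_{Y'}$. In the second, the partition functions factorize.

(c) For any system $\mathcal C'$, the ratio $Z(\mathcal C')/Z(\mathcal C'\setminus\pi)$ is at most the sum of $e^{-\beta J(A)}$ over the families $A$ whose members all meet $\pi$. Since $A\cup\pi$ is connected, this sum is at most
$$\sum_{j\ge0}C^{j+|\pi|+1}e^{-\beta j+2\beta(\delta(j+|\pi|)+\log L)}\le CL^{2\beta}e^{0.01\beta|\pi|}.$$
Take $\mathcal C'=\mathcal C\setminus Y$. For $\varphi$, take $\mathcal C=\mathcal C_{Y\cup\pi}$ and use (a). ∎

**Lemma 6.2** (Clean sites). *Let $J$ be good.*

*(a) Every connected set of unclean sites has diameter at most $C\log L$.*

*(b) A path with at most $3L$ edges whose heights span at least $0.9L$ contains at least $L/3$ clean sites.*

*Proof.* Each unclean site $v$ lies in a connected set $X_v$ with $N(X_v)>|X_v|/10$. The disc of radius $|X_v|$ about $v$ contains $X_v$ and the neighbors of $v$. By the Vitali lemma, any finite family of these discs has a disjoint subfamily whose triples cover the whole family.

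(a) Join two sites of the set by a shortest chain of intersecting tripled discs. Let $t$ be the sum of $|X_v|$ along the chain, so that the two sites are at distance at most $6t$. Joining consecutive centers by lattice paths gives a connected set with at most $Ct$ edges, more than $t/10$ of them negative. For small $\delta$, goodness forces $t\le20\log L$.

(b) Choose one site of the path with height in $(j,j+1]$ for each such integer interval that it crosses. If the claim fails, at least $L/2$ chosen sites are unclean. A tripled disc contains at most $8|X_v|$ chosen sites, so the disjoint sets $X_v$ have total size $t\ge L/16$. Their union with the path is connected and has at most $49t$ edges, more than $t/10$ of them negative. This contradicts goodness. ∎

### 6.2 Walls are narrow

In §6.2–§6.6 the reference is $\sigma^\star$, and $J$ is independent noise on the whole lattice. After replacing $\sigma$ by $\sigma\sigma^\star$, we may assume $\sigma^\star\equiv+1$. Put
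$$\ell=2\lfloor L^{3/4}\rfloor,\qquad s=L^{-1/6},\qquad M=L^{11/12}\log L,\qquad h=L^{1/25}.$$

**Concentration.** Let $Z_\ell(v,v')$ be the $u$-weight of the paths from $v$ to $v'$ with at most $\ell$ edges. We consider only pairs for which such a path exists. The function
$$f(v,v')=-\mathbb E\log Z_\ell(v,v')$$
is invariant under lattice translations.

Changing $J_e$ multiplies $u(\gamma)$ by a factor in $[e^{-4\beta},e^{4\beta}]$, and has no effect unless $e$ is within distance $R$ of $\gamma$. So $\log Z_\ell$ changes by at most $e^{4\beta}q_e$, where $q_e$ is the $u$-weighted fraction of paths that pass this close to $e$. For every $J$,
$$\sum_eq_e^2\le\sum_eq_e\le C\ell R^2.$$

We use the following form of [6, Theorem 6.7]. If the squared changes of a function of independent signs, under single flips, always sum to at most $\Sigma$, then it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Sigma)}$. Hence, with probability $1-o(1)$, the noise is good and
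$$|\log Z_\ell(v,v')+f(v,v')|\le L^{2/5} \tag{6.5}$$
for all pairs within distance $5L$ of the origin. We call such $J$ *typical*.

**The preferred direction.** Two consecutive edges of a path produce a displacement of length $1$. Applying (6.2) and (6.5) to one typical $J$ therefore gives
$$f(v,v')\ge1.98\beta|v'-v|-2L^{2/5}. \tag{6.6}$$
In the same way, Lemma 6.1(c) with $Y=\emptyset$ gives $f\le1.01\beta\ell+2L^{2/5}$. Define
$$\Psi(\zeta)=\max_{v,v'}\frac{\zeta\cdot(v'-v)}{f(v,v')+\sqrt L},\qquad \tau=\frac1{\Psi(0,1)}.$$
Then $\Psi$ is the support function of a deterministic polygon. This polygon lies in the unit disc and rotates with the lattice.

A zigzag path with $\ell$ edges travels a distance $\ell/2$ in any of the six lattice directions. One of these directions has vertical component at least $\sqrt3/2$, so $\tau\le2.35\beta$.

Fix a pair that attains $\Psi(0,1)$. Write its displacement as $y_*(\alpha,1)$ and its value of $f$ as $f_*$. Then $f_*+\sqrt L=\tau y_*$. By (6.6),
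$$\tau\ge1.98\beta,\qquad|\alpha|\le2/3,\qquad y_*\ge\sqrt L/(3\beta).$$
For a point $v=(v_1,v_2)$ we use the coordinates $x(v)=v_1-\alpha v_2$ and $y(v)=v_2$. One edge changes $x$ by less than $1$.

**Curvature.** The quantity $\Psi(s,1)+\Psi(-s,1)-2\Psi(0,1)$ is non-negative by convexity. By homogeneity, its average over $\theta$ is at most $2(\sqrt{1+s^2}-1)\le s^2$. Let $\Theta_L$ be the set of angles for which it is at most $s^{3/2}$. By Markov's inequality, $\Theta_L$ has relative measure at least $1-L^{-1/12}$.

From now on, $\theta\in\Theta_L$. The maximizing pair shows that $\Psi(\pm s,1)\ge(1\pm s\alpha)/\tau$. Hence $\Psi(\pm s,1)\le(1\pm s\alpha)/\tau+s^{3/2}$. For a pair whose displacement has coordinates $x,y$, this reads
$$(1\pm s\alpha)y\pm sx\le\big(f+\sqrt L\big)\Big(\frac{1\pm s\alpha}\tau+s^{3/2}\Big).$$
Since $s^{3/2}\ell=O(\sqrt L)$ and $\tau\ge2$, we obtain
$$f(v,v')\ge\tau\,y(v'-v)+s\,|x(v'-v)|-O(\sqrt L). \tag{6.7}$$

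**Walls and crossings.** A *wall* is a contour that joins a leaf at the bottom of $Q$ to a leaf at the top and lies in the band $|x|\le L/10$. Inside $Q$, this band is at distance at least $L/20$ from the lateral sides. The *width* of a wall is $\max x-\min x$ along it.

A *crossing* of the slab $[a,a']$ is a path whose first site has height at most $a$, whose last site has height at least $a'$, and whose other sites have heights in $(a,a')$. Let $\Gamma_0$ be the set of crossings of $[-L/2+5R,\,L/2-5R]$ that have at most $3L$ edges and lie in $|x|\le2M$. For $1\le i\le\log L$, let $\Gamma_i$ be its translate by a lattice vector within distance $1$ of $(10iM,0)$. The free energies
$$F_i=-\log u(\Gamma_i)$$
depend on disjoint sets of edges, and are i.i.d.

**Lemma 6.3.** *Let $J$ be typical.*

*(a) The walls that have width at least $M$, or more than $3L$ edges, have total $\Phi$-weight at most $\exp(-\tau L-\frac12L^{3/4}\log L)$.*

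*(b) For every $i$, we have $F_i\le\tau L+O(L^{3/4})$.*

*Proof.* (a) By (6.2), the walls with more than $3L$ edges have weight at most $e^{-2.9\beta L}$.

For the wide walls, place $O(L^{1/4})$ slabs of height $\ell/10$ in $Q$, with total height $L-O(\ell)$. Keep them at distance at least $5R$ from each other and from the top and bottom. In each slab, take the crossing that ends when the wall first reaches the top of that slab. The wall then splits into successive crossings $\gamma_j$ and connecting paths $\pi_j$. By Lemma 6.1(a,b),
$$\Phi(\gamma)\le2\prod_ju(\gamma_j)\prod_je^{-\beta J(\pi_j)}.$$

Call a crossing *short* if it has at most $\ell$ edges. Give each short crossing a score equal to the absolute value of its $x$-displacement. Give every other piece a score equal to its number of edges. The width is at most $2\ell$ plus the total score.

Multiply the weight of each piece by $e^{s\cdot\text{score}}$, and sum over the piece with its starting site fixed.

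- Short crossings contribute at most $\exp(-\tau\ell/10+O(\sqrt L))$, by (6.5) and (6.7).
- Other crossings contribute at most $\exp(-\tau\ell/10)$, by (6.2).
- Connecting paths contribute $L^{O(1)}$, by (6.2).

The wide walls therefore have weight at most $\exp(-\tau L-sM+O(L^{3/4}))$. Since $sM=L^{3/4}\log L$, the claim follows.

(b) Let $(v,v')$ be a translate of the maximizing pair. Each path counted in $Z_\ell(v,v')$ splits into a head, a crossing of $[y(v)+5R,\,y(v')-5R]$, and a tail. By the definition of $\tau$, the ends $z,z'$ of the crossing satisfy $f(z,z')\ge f_*-10\tau R$.

By Lemma 6.1(b), (6.2) and (6.5), the paths whose head or tail has more than $L^{0.45}$ edges contribute less than half of $Z_\ell(v,v')$. Summing out the head and tail of the other paths costs a factor $L^{O(1)}$. So the short crossings whose ends are within $L^{0.45}$ of $v$ and $v'$ have $u$-weight at least $\exp(-f_*-2L^{2/5})$.

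Place $q\le L/y_*$ such translates end to end along the center line of $\Gamma_i$, each within distance $1$ of its ideal position. Leave a height between $\ell$ and $2\ell$ free at the top and at the bottom. Choose one crossing as above for each translate.

Every site has a neighbor at least $1/4$ higher and a neighbor at least $1/4$ lower. We can therefore join consecutive crossings by paths of length $O(L^{0.45})$ inside the gaps between their slabs. Adding $O(\ell)$ edges at each end gives a crossing of the slab of $\Gamma_i$ that stays within $O(\ell)$ of the center line. Different choices give different paths. By Lemma 6.1(b,c), their total $u$-weight is at least
$$\exp\big(-q(f_*+O(L^{0.45}))-O(\ell)\big)\ge\exp\big(-q\tau y_*-O(\ell)\big)\ge\exp(-\tau L-O(\ell)).$$
By (6.2), those with more than $3L$ edges are negligible. ∎

### 6.3 A free-energy well

**Lemma 6.4** (Anti-concentration). *We have $\sup_a\mathbb P[|F_0-a|\le4h]\to0$.*

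*Proof.* Write $F=F_0$. It depends on $O(ML)$ edges, and the sums over $e$ below range over those edges. Let $J^e$ be $J$ with the sign of $e$ changed, and put $\Delta_e=F(J)-F(J^e)$. Then $|\Delta_e|\le4\beta$.

Let $\chi_e$ be the indicator that every connected $X\ni e$ with $|X|\le R$ has at most $|X|/10$ negative edges other than $e$. It does not depend on $J_e$, or on edges at distance more than $R$ from $e$.

Suppose that $J$ is good, $J_e=1$ and $\chi_e=1$. Then $N(X)\le|X|/10$ for every connected $X\ni e$. Fix $\gamma\in\Gamma_0$, and let $A\sim\mu_{\mathcal C_\gamma}$ and $A'\sim\mu_{\mathcal C_\gamma\setminus\gamma}$ be independent. Passing to $J^e$ multiplies $u(\gamma)$ by
$$e^{2\beta\mathbf 1_{e\in\gamma}}\;\frac{1+(e^{2\beta}-1)\mathbb P[e\in A']}{1+(e^{2\beta}-1)\mathbb P[e\in A]}.$$

We may exchange $A$ and $A'$ on the component of $e$ whenever that component avoids $\gamma$. So $\mathbb P[e\in A]-\mathbb P[e\in A']$ is at most the probability that $e$ lies in a component that meets $\gamma$. Such a component has at least $j_e=\max(6,\operatorname{dist}(e,\gamma))$ edges. By (6.4), this probability is at most $e^{-\beta j_e/2}$. Jensen's inequality gives
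$$\Delta_e\ge\big\langle2\beta\mathbf 1_{e\in\gamma}\big\rangle-\big\langle e^{2\beta-\beta j_e/2}\big\rangle,$$
where $\langle\cdot\rangle$ is the $u$-weighted average over $\Gamma_0$.

Sum over the edges with $J_e=\chi_e=1$. They include every edge at a clean site. By Lemma 6.2(b), the first terms sum to at least $\beta L/3$. The second terms sum to at most $Ce^{-\beta}L$.

Let $g(t)=\int_a^te^{-|t'-a|/h}\,dt'$, so that $|g|\le h$. For $|\Delta|\le4\beta$ and large $L$,
$$g(t)-g(t-\Delta)\ge g'(t)\min(\Delta/2,\,2\Delta).$$
For good $J$ it follows that
$$\sum_e\chi_e\mathbf 1_{J_e=1}\big(g(F(J))-g(F(J^e))\big)\ge L\,g'(F(J)).$$

The left side has expectation $\mathbb E\big[g(F)\sum_e\chi_e\eta_e\big]$, where $\eta_e=\mathbf 1_{J_e=1}-e^\beta\mathbf 1_{J_e=-1}$ is centered. The variables $\chi_e\eta_e$ are orthogonal for edges at distance more than $R$. By Cauchy–Schwarz, the expectation is $O(hR\sqrt{ML})$. Noise that is not good contributes $o(1)$, by (6.1). Hence
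$$\mathbb E\,g'(F)=O\big(hR\sqrt{M/L}\big)+o(1)=o(1),$$
because $1/25<1/24$. Finally, $g'\ge e^{-4}$ on $[a-4h,a+4h]$. ∎

For $1\le i\le\log L-1$, let $\mathcal W_i$ be the set of walls contained in $|x-10iM|\le10M$. Let $\mathcal W_i^+$ be the set of walls contained in $|x-10iM|\le10.5M$.

**Proposition 6.5** (A well). *For typical $J$ and every $i$, we have $\Phi(\mathcal W_i)\ge e^{-2.4\beta L}$. With probability $1-o(1)$, some $i$ satisfies*
$$\Phi(\mathcal W_i^+\setminus\mathcal W_i)\le e^{-3h}\,\Phi(\mathcal W_i). \tag{6.8}$$

*Proof.* Extend each member of $\Gamma_i$ downwards and upwards until it reaches a leaf at each end. This adds $O(R)$ edges and is injective. By Lemma 6.1(a,c),
$$\Phi(\mathcal W_i)\ge e^{-F_i-O(R)}.$$
The first claim now follows from Lemma 6.3(b).

Consider a wall of $\mathcal W_i^+\setminus\mathcal W_i$ with width less than $M$ and at most $3L$ edges. Its $x$-coordinate stays within $3M/2$ of $10(i-1)M$ or of $10(i+1)M$. It therefore contains a member of $\Gamma_{i-1}$ or of $\Gamma_{i+1}$. By Lemma 6.1(a) and (6.2), such walls have total weight at most $L^{O(1)}(e^{-F_{i-1}}+e^{-F_{i+1}})$. Lemma 6.3 shows that the other walls are negligible. So (6.8) holds whenever $J$ is typical and $F_{i\pm1}\ge F_i+4h$.

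By Lemma 6.4 and symmetry, the event $F_{i\pm1}\ge F_i+4h$ has probability $\frac13-o(1)$. These events are independent for $i=1,4,7,\dots$, and their number tends to infinity. ∎

### 6.4 Cluster boundaries avoid well-satisfied regions

In §6.4–§6.6, all edge sets are subsets of $E$. An edge belongs to the disc $B(z,\varrho)$ if its midpoint does. A set $\mathcal D$ of edges is *$m$-sparse* in a region if
$$|X\cap\mathcal D|\le|X|/10+m$$
for every connected $X$ in that region. In the next lemma, the required size of $\beta$ does not depend on the order $k$.

**Lemma 6.6.** *Let $K\to\infty$, with $m\ge\log K$ and $km\log K=o(K)$. Suppose that the unsatisfied edges of $\sigma$ are $m$-sparse in $B(z,4K)$, and perform any cluster step of order $k$ from $\sigma$. There is an event $\operatorname{Fail}(z,K)$, determined by the bonds contained in $B(z,4K)$ and of probability at most $e^{-K}$, outside which the following holds.*

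*If $\partial D\cap\kappa=\emptyset$, then no path in $B(z,2K)$ with $\lceil K\rceil$ edges has at least half of its edges in $\partial D$.*

*Proof.* Suppose that such a set $D$ and such a path $\pi$ exist. Discard the contours of $\partial D$ that share no edge with $\pi$. What remains is again the boundary of a set, which we still call $D$.

Consider the radii $\varrho=2K+t(k+1)\le4K$, for integers $t\ge1$. For one of them, the set $A=\partial D\cap B(z,\varrho)$ has at most $|A|/(100m)$ edges in the outer layer of width $k+1$. Otherwise $|A|$ would grow by a factor at least $e^{1/(100m)}$ at each radius. It would then exceed $CK^2$, since $km\log K=o(K)$.

Put $j=|A|\ge K/2$. The set $A\cup\pi$ has at most $2j$ edges. Each of its components, except the one containing $\pi$, has an edge in the outer layer.

Call a pair $(\varrho,A)$ *admissible* if:

- $\varrho$ is one of these radii, $A$ is the intersection of some boundary with $B(z,\varrho)$, and $j=|A|\ge K/2$;
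- at most $j/(100m)$ edges of $A$ lie in the outer layer;
- $A$ is contained in a subset of the disc that has at most $2j$ edges and at most $1+j/(100m)$ components.

Let $\operatorname{Fail}(z,K)$ be the event that, for some admissible pair, no bond contained in $B(z,\varrho)$ freezes an edge of $A$. We have shown that it occurs whenever $D$ and $\pi$ exist.

The number of admissible pairs with a given $j$ is at most $2K(CK^2)^{1+j/(100m)}C^j$. Since $m\ge\log K$, this is at most $C^j$ for a larger $C$.

By sparsity, $A$ has at most $j/5+m+j/100\le j/4$ unsatisfied edges. An edge of $A$ outside the layer gives all its weight to bonds contained in the disc. The weights are non-negative, so the total energy change of those bonds is at least
$$\beta\big(j-j/100-j/4\big)-\beta j/4=0.49\beta j.$$
By (2.2), the probability of $\operatorname{Fail}(z,K)$ is at most $\sum_{j\ge K/2}(Ce^{-0.49\beta})^j\le e^{-K}$. ∎

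### 6.5 Walls are locked

Fix $i$. Define a law $\nu_i$ on triples $(J,\gamma,\sigma)$ as follows. The noise $J$ has its usual law. Given $J$, each pair in which $\gamma\in\mathcal W_i$ is a contour of $\sigma$ has probability $\mu(\sigma)/\Phi(\mathcal W_i)$.

Put $r=\log L/\sqrt{\log\log L}$. The *scales* are the numbers $K=2^jr\le L^{1/4}$ with $j\ge0$, and $K_+$ is the largest of them. Write $v_0,v_1,\dots$ for the sites of $\gamma$, from bottom to top.

- A *defect* is an edge outside $\gamma$ that is negative or belongs to $A(\sigma)$. Every unsatisfied edge outside $\gamma$ is a defect.
- A site $v_t$ is a *cone point* if $|y(v_{t'})-y(v_t)|\ge|t'-t|/10$ for all $t'$.
- A cone point $v$ is *regular* if the defects are $\log^2K$-sparse in $B(v,100K)$ for every scale $K$.
- A regular cone point $v$ is a *lock* if all edges of $\gamma$ in $B(v,100r)$ are negative. These edges are then satisfied by $\sigma$.

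The pair $(\gamma,\sigma)$ is *locked* if the defects are $L^{1/8}$-sparse in the whole window, and there are at least $\sqrt L$ locks at mutual distances greater than $300K_+$.

**Lemma 6.7.** *We have $\nu_i[J\text{ is typical and }(\gamma,\sigma)\text{ is not locked}]\le\exp(-L^{1/9})$.*

*Proof.* **Cone points.** For typical $J$, (6.2) and Proposition 6.5 show that $|\gamma|\le2.5L$, except with conditional probability $e^{-L}$. Assume this bound.

Assign to each step of $\gamma$ the number $0.58$ minus its height increment. These numbers are non-negative, and their sum is at most $0.18|\gamma|+2$. By the one-sided maximal inequality, at most $(0.18|\gamma|+2)/0.48$ indices begin an interval on which the average exceeds $0.48$. The same bound holds for the indices that end such an interval. All other indices give cone points. Since $|\gamma|\ge1.7L$, there are at least $0.4L$ cone points.

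**Regularity.** Fix a scale $K$, put $m=\log^2K$, and let $C_2$ be a large absolute constant. Suppose that sparsity at scale $K$ fails for at least $C_2L/m$ cone points. The heights of cone points are $1/10$-separated. We can therefore select
$$q=\lceil C_2L/(4000mK)\rceil$$
of these points at mutual distances greater than $300K$.

Their discs contain disjoint connected sets $X_1,\dots,X_q$, where $X_j$ has more than $|X_j|/10+m$ defects. Choose a root site in each $X_j$. Record the position of $\gamma$ every $\lfloor K\rfloor$ steps, rounded to a grid of mesh $K$. This shows that, over all walls with at most $2.5L$ edges, the number of possible sets of roots is at most $LC^{L/K}(CK^2)^q$.

Let $A$ be the union of the contours of $\sigma$, other than $\gamma$, that share an edge with some $X_j$. Let $A^-$ be the set of negative edges of $\bigcup_jX_j\setminus A$. Then
$$t:=|A|+|A^-|\ge qm+\sum_j|X_j|/10.$$
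The set $A\cup\bigcup_jX_j$ has at most $11t$ edges, and each of its components contains a root. Given the roots and $t$, there are thus at most $C^t$ possible pairs $(A,A^-)$.

Fix one such pair. Given $(J,\gamma)$, the other contours have law $\mu_{\mathcal C_G\setminus\gamma}$. By (6.3), they include $A$ with probability at most
$$\min(1,e^{-\beta J(A)})\le e^{-\beta J(A)/2}.$$
This bound does not involve $\gamma$, so we may average it over the independent noise. We have $\mathbb E\,e^{-\beta J_e/2}\le2e^{-\beta/2}$ and $\mathbb P[J_e=-1]\le e^{-\beta}$. Hence the pair occurs with $\nu_i$-probability at most $(2e^{-\beta/2})^t$. For large $C_2$, the union bound gives
$$LC^{L/K}(CK^2)^q\sum_{t\ge qm}(2Ce^{-\beta/2})^t\le LC^{L/K}e^{-qm}\le e^{-L/K}.$$

Outside these events, the number of irregular cone points is at most $\sum_KC_2L/\log^2K=o(L)$. The same count, with one root anywhere in the window and $m=L^{1/8}$, shows that global sparsity fails with probability at most $\exp(-L^{1/8})$.

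**Locks.** Condition on $\gamma$, on $\sigma$, and on the noise outside $\gamma$. This determines the regular cone points. When there are at least $L/3$ of them, select $cL^{3/4}$ at mutual distances greater than $300K_+$.

Changing one sign $J_e$ changes the probability of the noise by a factor at most $e^\beta$. It changes each of $\mu(\sigma)$ and $\Phi(\mathcal W_i)$ by a factor at most $e^{2\beta}$. So under $\nu_i$, each edge of $\gamma$ is negative with probability at least $e^{-6\beta}$, given everything else.

At a cone point $v$, the disc $B(v,100r)$ contains at most $Cr$ edges of $\gamma$. The number of locks among the selected points therefore dominates a binomial variable with $cL^{3/4}$ trials and success probability $e^{-O(r)}=L^{-o(1)}$. It is at least $\sqrt L$, except with probability $e^{-\sqrt L}$. ∎

**Lemma 6.8.** *Let $(\gamma,\sigma)$ be locked, with $\gamma\in\mathcal W_i$. After any cluster step of order $k\le\log L/(\log\log L)^4$, the new configuration has a contour in $\mathcal W_i^+$ with probability at least $1-\exp(-L^{1/5})$.*

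*Proof.* We apply Lemma 6.6 to two families of discs.

*Far from the wall.* For every inner site or leaf $z$ at distance more than $5K_+$ from $\gamma$, take $K=K_+$ and $m=L^{1/8}$. With probability at least $1-CL^2e^{-K_+}$, none of these discs fails.

*Across a lock.* Let $v$ be a lock, and take $m=\log^2K$. The bound on $k$ gives $km\log K=o(K)$ at every scale. On the horizontal line through $v$, we use the following centers $z$:

- the points at distance $jr$ from $v$, for $0\le j\le80$, with $K=r$;
- the points at distance $jK$ from $v$, for $40\le j\le80$, for every scale $K$.

In both cases $B(z,4K)\subseteq B(v,100K)$. In the first case, the edges of $\gamma$ in the disc are satisfied. In the second case the disc misses $\gamma$: by the cone property, the sites of $\gamma$ whose height is within $4K+1$ of $y(v)$ lie within distance $25K$ of $v$. So the unsatisfied edges are $m$-sparse in each of these discs.

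The probability that some disc of a given lock fails is less than $1/2$. The $\sqrt L$ separated locks use disjoint families of bonds. With probability at least $1-2^{-\sqrt L}$, some lock $v$ has no failure.

Assume both events, and let $D$ be the flipped set.

*No contour of $\partial D$ joins the bottom to the top.* Such a contour would meet the horizontal line through $v$. If it does so within distance $80K_+$ of $v$, then $\lceil K\rceil$ consecutive edges of it lie in one of the discs $B(z,2K)$ of the lock. Otherwise, by the cone property, it has a site at distance more than $5K_+$ from $\gamma$. Lemma 6.6 excludes both cases.

*The wall survives.* Let $X$ be the component of $A(\sigma)\cup\partial D$ that contains $\gamma$. Suppose that $X$ has a site $z$ at distance more than $6K_+$ from $\gamma$. Take the first $\lceil K_+\rceil$ edges of a path in $X$ from $z$ to $\gamma$. By global sparsity, fewer than half of them belong to $A(\sigma)$. The others belong to $\partial D$, which contradicts Lemma 6.6. Thus $X$ lies in the band $|x-10iM|\le10.5M$.

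In this band, the number of walls in a disjoint union of contours has the same parity as its number of bottom leaves. This parity is additive under symmetric difference. By global sparsity, the contours of $\sigma$ other than $\gamma$ have at most $2L^{1/8}$ edges, so $A(\sigma)\cap X$ contains exactly one wall. The set $\partial D\cap X$ contains none. Their symmetric difference $A(\sigma^D)\cap X$ therefore contains a wall. ∎

### 6.6 Proof of Theorem 4.1

By Lemma 6.7 and Markov's inequality, with probability $1-o(1)$ the noise is typical and
$$\nu_i[(\gamma,\sigma)\text{ is not locked}\mid J]\le\exp(-L^{1/10})\qquad\text{for all }i.$$
By Proposition 6.5, we may also assume that some $i$ satisfies (6.8). Let $S$ be the set of configurations that have a contour in $\mathcal W_i$.

By (6.2), $\mu(S)\le\Phi(\mathcal W_i)\le e^{-L}$. A configuration has at most $CL$ walls, so $\Phi(\mathcal W_i)\le CL\,\mu(S)$.

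A step that leaves $S$ produces either a configuration with no contour in $\mathcal W_i^+$, or one with a contour in $\mathcal W_i^+\setminus\mathcal W_i$. We bound the first case by Lemma 6.8 and the second by stationarity:
$$\sum_{\sigma\in S}\mu(\sigma)T[\sigma,S^c]\le\Phi(\mathcal W_i)\big(e^{-L^{1/10}}+e^{-L^{1/5}}\big)+\Phi(\mathcal W_i^+\setminus\mathcal W_i)\le e^{-2h}\mu(S).$$
Neither $S$ nor the event on the noise depends on the cluster step.

Now start a sampler from $\mu(\cdot\mid S)$, and condition on its external randomness. Each step preserves $\mu$, so the law at every time is bounded by $\mu/\mu(S)$. The probability of leaving $S$ within $t$ steps is thus at most $te^{-2h}$. It follows that $d(t)\ge1-e^{-h}-e^{-L}$ for all $t\le e^h$. ∎

### 6.7 Proof of Prop. 3.1

By (6.1), $\sigma^\star$ is an acceptable reference with probability at least $1-L^{-10}$, so $\xi$ exists. From now on, $J$ and the contours refer to $\xi$. The bound on the order follows from Lemma 6.2(a).

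**Erasing step.** An arc of size $j$ has $j+1$ edges, whose weights in the bond sum to at least $\beta j$. It contains a clean site, so at most $(j+1)/10$ of these edges are negative. Hence $\lambda(a)\le e^{-\beta\|a\|/2}$, and
$$\sum_{a'\text{ incompatible with }a}\lambda(a')e^{\|a'\|}\le\|a\|\sum_{j\ge1}(Ce^{1-\beta/2})^j\le\|a\|.$$

This is the condition of Kotecký & Preiss [18]. It implies that the partition function of any subfamily of arcs is nonzero for all complex activities of modulus at most $\lambda$. By continuity from zero, that partition function is positive at $-\lambda$. Now $\psi(\Lambda)/\lambda(\Lambda)$ is the partition function at $-\lambda$ of the arcs compatible with $\Lambda$, so $\psi>0$. Inclusion–exclusion gives $\sum_{\Lambda\supseteq\Lambda_0}\psi(\Lambda)=\lambda(\Lambda_0)$. The freezing rule is therefore a probability law.

Let $\omega$ be the complement of $\Lambda$ in $b$, and suppose that $\omega\cap\partial D=\emptyset$. Then $\partial D\cap b$ is a union of arcs of $\Lambda$. Flipping $D$ keeps the internal contours and replaces $\Lambda_0$ by another subfamily of $\Lambda$. The weight $e^{-U_b}$ is $\lambda(\Lambda_0)$ times a factor that depends only on the internal contours. Both sides of (2.1) equal that factor times $\psi(\Lambda)$.

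**Block step.** The edges of an interior contour give all their weight to one bond. Let $X$ be the symmetric difference of $A$ and $A'$, and let $\omega=b\setminus X$. Then $e^{-U_b}\mathbb P_b^\sigma[\omega]$ is $e^{-\beta(J(A)+J(A'))}$ times a factor that depends only on the other contours. A permitted flip exchanges $A$ and $A'$ on some components of $X$. This preserves both $X$ and $J(A)+J(A')$, which proves (2.1). ∎

### 6.8 Proof of Theorem 4.2

Call a contour *long* if its diameter exceeds $\ell_0=C_0\log L$. We choose the absolute constant $C_0$ so that every long contour has a clean inner site, by Lemma 6.2(a), and so that (6.2) gives
$$\sum_{\gamma\text{ long}}e^{-\beta J(\gamma)}\le L^{-10}. \tag{6.9}$$

**Long contours disappear.** In an erasing step, the unfrozen edges have degree at most $2$ at every site, and they avoid the internal contours. Every other contour of $\sigma$ is entirely unfrozen. Each long contour is therefore erased with probability $1/2$, and is otherwise unchanged.

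New contours are disjoint from the old ones. By (2.2), a given new contour $\gamma$ appears with probability at most $e^{-\beta J(\gamma)}$. By (6.9), each step thus halves the expected number of long contours, up to an additive error $L^{-10}$. After the first stage, no long contour remains, except with probability $L^{-4}$.

**One round is almost a heat bath.** For a fixed grid, the non-interior contours do not change and the cells evolve independently. In one cell, a block step draws the symmetric difference $X$ of $A$ and $A'$, and then resamples $A$ given $X$. Its kernel $P$ is therefore reversible and positive semidefinite.

In equilibrium, $A$ and $A'$ are independent, and they have the same law given $X$. For a centered function $g$, Jensen's inequality gives
$$\langle g,Pg\rangle=\mathbb E\big[\mathbb E[g(A)\mid X]^2\big]\le\mathbb E\Big[\Big(\frac{g(A)+g(A')}2\Big)^2\Big]=\frac12\,\mathbb E\,g(A)^2.$$
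So the spectral gap is at least $1/2$. Every state of a cell has probability at least $e^{-O(\log^2L)}$. For large $C_p$, a round is thus within total variation distance $L^{-10}$ of exactly resampling all interior contours.

By (6.3) and (6.9), this resampling creates a long contour with probability at most $L^{-10}$. At a cost of $2L^{-10}$ per round, we may therefore replace the rounds by exact resampling in the system $\mathcal C_0$ of contours that are not long. The stationary law $\mu_{\mathcal C_0}$ of this chain is within $L^{-10}$ of $\mu_{\mathcal C_G}$.

**Contraction.** Define the distance between two families of contours as the total length of the contours that belong to exactly one of them. Any two families are joined by a geodesic that removes and then adds one contour at a time. By path coupling [7], it is enough to treat two families that differ by a single contour $\gamma$.

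Use the same shift for both. If $\gamma$ is interior to a cell, the two resampling laws coincide. The opposite case has probability at most $2\min(\ell_0,|\gamma|)/\rho$. In that case, the interior contours of all cells together have laws $\mu_{\mathcal C}$ and $\mu_{\mathcal C\setminus\gamma}$, for some system $\mathcal C$.

Draw $A$ and $A'$ independently from these two laws. Let $X$ be the union of the components of $A\cup A'$ that meet $\gamma$. Exchanging the samples outside $X$ preserves their joint law. So the family that equals $A'$ on $X$ and $A$ elsewhere has the law of $A'$, and it is within distance $2|X|$ of $A$.

Since $X\cup\gamma$ is connected, goodness and (6.4) give $\mathbb P[|X|=j]\le e^{-j}$ for all $j\ge10(|\gamma|+\log L)$. The expected distance after the round is therefore at most
$$\frac{2\min(\ell_0,|\gamma|)}\rho\cdot C(|\gamma|+\log L)\le\frac{2C(\ell_0+\log L)}\rho\,|\gamma|\le\frac{|\gamma|}2,$$
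provided $C_1$ is large.

The initial distance is at most $CL^2$. After $\lceil10\log L\rceil$ rounds, and including all earlier errors, the law of the contours is within $1/L$ of $\mu_{\mathcal C_G}$. The contours determine the configuration up to a global flip, and every cluster step makes that flip uniform. Hence $d(t)\le1/L$. ∎
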